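\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{fullpage}
\usepackage{natbib}
\usepackage{hyperref}
\usepackage{cleveref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Standing Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Regularity of Tempered Expectations \\ from a Single Series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tempering links a prior $p_0$ to a posterior $p_1$ through a path of distributions $p_t$.
A theorem of Xi, Shen, Riabiz, Chopin and Oates gives conditions under which expectations along this path are differentiable, and analytic, on $[0,1]$.
We derive both conclusions in a few lines from one application of Fubini's theorem, without complex analysis or differentiation under the integral sign.
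The original statement needs a correction: its conditions for analyticity may be imposed at any inverse temperature in $(0,1)$, but when imposed at $0$ or $1$ they guarantee analyticity only on $(0,1]$.
We give a counterexample for these two cases, and show that the corrected theorem covers every instance in which the original statement is true.
\end{abstract}

\section{Introduction}
\label{sec: intro}

This paper concerns the smoothness of \emph{tempered expectations} $g(t) = \E_t[f]$, taken under the distributions $p_t \propto p_0 L^t$ that join a prior $p_0$ to a posterior $p_1$ with likelihood $L$.
Such expectations are computed in annealed importance sampling \citep{neal2001annealed} and in thermodynamic integration \citep{gelman1998simulating}.
\citet{xi2025extrapolation} proposed to estimate $g(1)$ by extrapolation from smaller values of $t$.
Their method rests on their Theorem~1, which states that $g$ has $k$ derivatives under a moment condition of order $k$, and is analytic on $[0,1]$ under two further conditions.

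Two arguments appear in that work.
The first takes ten lemmas: it derives a recurrence for the derivatives of $g$, encodes the recurrence as a lag polynomial, and inverts this using complex power series.
The second, in their Appendix~A.4, is the simplest earlier argument that we know.
It writes $g$ as a ratio of two integrals, extends these to complex $t$, dominates their difference quotients using an inequality from \citet{barndorff2014information}, and invokes the analyticity of holomorphic functions.
This is the classical treatment of Laplace transforms \citep[Chapter~II]{widder1941laplace} and exponential families \citep[Theorem~2.7.1]{lehmann2005testing}.
However, the second argument does not address the first assertion of the theorem, and it uses a moment condition that the theorem does not assume (see \Cref{rem: earlier}).

Our contribution is a real-variable proof of both assertions that needs only one estimate.
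We keep the ratio, and expand its numerator and denominator using the exponential series.
Because $L$ is bounded, the expansion about $t > 0$ converges uniformly on the \emph{closed} interval $[0,2t]$.
It therefore reaches the prior, which is the only point where regularity is in doubt, and each assertion can be read off from the series.
The proof also shows why the conditions for analyticity should be imposed at some $0 < t < 1$.
The original statement allows $t = 0$ and $t = 1$ as well, and we show that in these two cases it is false.

The ingredients are classical.
Termwise integration of the exponential series is the textbook way to expand a moment generating function \citep[Section~21]{billingsley1995probability}, and it is applied to the log-likelihood by \citet{dia2019continuation} and by \citet[Lemma~7]{xi2025extrapolation}.
The study of a boundary point through an expansion about an interior point is familiar from the Landau--Pringsheim theorem \citep[Chapter~II]{widder1941laplace}.
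Our counterexample is built from the function with vanishing moments of \citet{stieltjes1894recherches}.
What we add is the observation that one uniformly convergent expansion can replace all of the other analysis, together with the correction to the statement.

The setting and results are stated in \Cref{sec: theory} and discussed in \Cref{sec: discuss}.
All proofs are in \Cref{app: proofs}.

\section{Regularity of Tempered Expectations}
\label{sec: theory}

We work in the setting of \citet{xi2025extrapolation}.
Let $p_0$ be a probability density on $\mathbb{R}^d$, let $L : \mathbb{R}^d \to (0,\infty)$ and $f : \mathbb{R}^d \to \mathbb{R}$ be measurable, and put $\ell := \log L$.
Writing $\E_t$ for expectation under $p_t$, define
\begin{align}
p_t(x) := \frac{p_0(x) L(x)^t}{Z_t}, \qquad Z_t := \E_0[L^t], \qquad g(t) := \E_t[f] . \label{eq: tempered}
\end{align}
The following assumption, also taken from that work, makes these definitions meaningful:

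\begin{assumption} \label{ass: stand}
$L \leq M$ for some constant $M \geq 1$, and $\E_0[|f|] < \infty$.
\end{assumption}

\noindent Derivatives at the ends of an interval are one-sided.
A function on an interval $I$ is \emph{analytic at} $a \in I$ if it agrees, at all points of $I$ near $a$, with a power series centred at $a$ that has positive radius of convergence.
It is \emph{analytic on} $I$ if this holds at every $a \in I$.
An example shows that the point $a = 0$ needs care even in the simplest model:

\begin{example}[Gaussian location model] \label{ex: gauss}
Take $d = 1$ and
\begin{align*}
p_0(x) = \sqrt{2/\pi} \, e^{-2x^2}, \qquad L(x) = e^{-x^2}, \qquad f(x) = \frac{|x| \, e^{-\sqrt{|x|}} \sin \sqrt{|x|}}{p_0(x)} .
\end{align*}
Then $g$ is infinitely differentiable on $[0,1]$ and its Taylor series at $0$ is identically zero, yet $g$ does not vanish identically on any interval $[0,\eta)$ with $\eta > 0$; see \Cref{app: endpoints}.
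Thus $g$ is not analytic at $0$.
\end{example}

\noindent The main result is as follows:

\begin{theorem}[Regularity of tempered expectations] \label{thm: main}
Under \Cref{ass: stand}:
\begin{enumerate}
\item[(i)] If $\E_0[|f \ell^i|]$ and $\E_0[|\ell^i|]$ are finite for $i = 0,\dots,k$, then $g$ is $k$ times continuously differentiable on $[0,1]$.
\item[(ii)] With no further hypothesis, $g$ is analytic on $(0,1]$.
\item[(iii)] If, for some $t \in (0,1)$,
\begin{align}
\sum_{n=0}^\infty \left| \frac{\E_t[f \ell^n]}{n!} \right| < \infty \label{eq: f cond}
\end{align}
and, for some $\epsilon \geq 0$,
\begin{align}
\E_t[\exp\{(1+\epsilon)|\ell|\}] < \infty , \label{eq: exp cond}
\end{align}
then $g$ is analytic on $[0,1]$.
\end{enumerate}
\end{theorem}

\noindent The complete proof occupies \Cref{app: lemma,app: proof main}.
Part (i) contains the first assertion of \citet[Theorem~1]{xi2025extrapolation}.
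Their second assertion is part (iii) with $\epsilon > 0$ and with $t \in [0,1]$.
When $t \in \{0,1\}$, part (ii) gives their conclusion everywhere except at the point $0$.
The next result shows that this exception is unavoidable, and that restricting to $t \in (0,1)$ loses no true instance of their statement:

\begin{proposition}[Conditions imposed at an endpoint] \label{prop: endpoints}
\leavevmode
\begin{enumerate}
\item[(a)] In \Cref{ex: gauss}, the hypothesis of \Cref{thm: main}(i) holds for every $k$, and \eqref{eq: f cond} and \eqref{eq: exp cond} hold with $\epsilon = 1/2$ at both $t = 0$ and $t = 1$, but $g$ is not analytic at $0$.
\item[(b)] In general, if \eqref{eq: exp cond} holds for some $t \in \{0,1\}$ and $\epsilon > 0$, and $g$ is analytic on $[0,1]$, then \eqref{eq: f cond} and \eqref{eq: exp cond} hold together for some $t \in (0,1)$ and some $\epsilon > 0$.
\end{enumerate}
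\end{proposition}

\noindent This is proved in \Cref{app: endpoints}, and plays no part in the proof of \Cref{thm: main}.

\citet[Corollary~1]{xi2025extrapolation} also give sufficient conditions that are easy to check.
They derive these from the case $t = 1$ of their theorem, so we confirm that the conditions remain sufficient.

\begin{definition}[Informative prior and growth conditions] \label{def: conditions}
The \emph{informative prior} condition is that $\E_0[L^{-\alpha}] < \infty$ for some $\alpha > 0$.
The \emph{growth} condition is that $|f| \leq C_1 + C_2 |\ell|^m$ for some positive constants $C_1, C_2$ and some $m \in \mathbb{N}$.
\end{definition}

\begin{corollary}[Sufficient conditions] \label{cor: sufficient}
The two conditions in \Cref{def: conditions} together imply that
\begin{align}
\E_0[\max\{1,|f|\} L^{-\delta}] < \infty \quad \text{for some } \delta > 0 . \label{eq: moment}
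\end{align}
In turn, \eqref{eq: moment} implies all the hypotheses of \Cref{thm: main}, so that $g$ is analytic on $[0,1]$.
\end{corollary}

\noindent The proof is in \Cref{app: proof corollary}.
Condition \eqref{eq: moment} is the hypothesis of \citet[Theorem~2]{xi2025extrapolation}, so that result is recovered too.
We close the section with three remarks.

\begin{remark}[Relation to the earlier arguments] \label{rem: earlier}
The shorter argument of \citet{xi2025extrapolation} assumes \eqref{eq: moment}, which is strictly stronger than the hypotheses of \Cref{thm: main}(iii).
For instance, with $p_0$ and $L$ as in \Cref{ex: gauss} and $f(x) = x e^{-|x|} / p_0(x)$, every term of \eqref{eq: f cond} vanishes by symmetry and \eqref{eq: exp cond} holds, while \eqref{eq: moment} fails.

Their longer argument has two gaps.
It identifies $g$ with its Taylor series once that series is known to converge, which fails in \Cref{ex: gauss} at $t = 0$.
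It also takes $z \mapsto \E_t[e^{z\ell}]$ to have no zeros in the unit disc, whereas $z = \mathrm{i}\pi/4$ is a zero if $\ell$ equals $-1$ or $-5$ with $p_t$-probability $1/2$ each.
Our proof divides only by $Z_s$ for real $s$, which is positive.
\end{remark}

\begin{remark}[Formulae for the derivatives]
\citet[Remark~5]{xi2025extrapolation} retain their longer argument because their method uses the recurrence
\begin{align*}
\E_t[f \ell^k] = \sum_{n=0}^k \binom{k}{n} g^{(k-n)}(t) \, \E_t[\ell^n] .
\end{align*}
Under the hypothesis of \Cref{thm: main}(i), this follows by applying the Leibniz rule to $\E_0[f L^t] = g(t) Z_t$, using \eqref{eq: derivative} below, and dividing by $Z_t$.
The case $k = 1$ is the familiar covariance identity; see for example \citet[Proposition~1]{plummer2026thermodynamic}.
\end{remark}

\begin{remark}[Other domains]
No property of $\mathbb{R}^d$ or of Lebesgue measure enters the proofs of \Cref{thm: main} and \Cref{cor: sufficient}.
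Both hold for a prior on any measurable space.
\end{remark}

\section{Discussion}
\label{sec: discuss}

For a bounded likelihood, a tempered expectation is a ratio of two power series in $t - 1$, each converging uniformly on $[0,2]$.
The hypotheses in \Cref{thm: main} matter only at the prior.
In particular, the correction made here leaves the case for extrapolation intact: by part (ii) and the identity theorem, the values of $g$ on any non-empty open subinterval of $(0,1)$ determine $g(1)$, for every proper prior and every $f$ that is integrable under it.
This is a statement about exact values.
The stability of extrapolation from Monte Carlo estimates is a separate question, which we have not addressed.

\appendix

\section{Proofs}
\label{app: proofs}

\Cref{app: lemma} establishes the series expansion, and \Cref{app: proof main} deduces \Cref{thm: main} from it.
\Cref{cor: sufficient} and \Cref{prop: endpoints} are proved in \Cref{app: proof corollary,app: endpoints}.

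Besides the Fubini--Tonelli theorem, the proof of \Cref{thm: main} uses three facts from calculus.
If a series of differentiable functions and the series of their derivatives both converge uniformly on a compact interval, then the sum can be differentiated termwise there, endpoints included \citep[Theorem~7.17]{rudin1976principles}.
The sum of a power series is analytic on its open interval of convergence \citep[Theorem~8.4]{rudin1976principles}.
A quotient of analytic functions is analytic wherever the denominator is non-zero \citep[Chapter~1]{krantz2002primer}, and likewise for $k$ times continuously differentiable functions.

\subsection{A Technical Lemma}
\label{app: lemma}

For a function $u$ with $\E_0[|u|] < \infty$ and for $s \geq 0$, let $h_u(s) := \E_0[u L^s]$.

\begin{lemma}[Expansion up to the prior] \label{lem: series}
If $\E_0[|u|] < \infty$ and $t > 0$, then
\begin{align}
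h_u(s) = \sum_{n=0}^\infty \frac{\E_0[u \ell^n L^t]}{n!} (s-t)^n , \qquad \text{uniformly for } |s - t| \leq t . \label{eq: series}
\end{align}
\end{lemma}
\begin{proof}
Since $L e^{|\ell|} = \max\{1, L^2\} \leq M^2$,
\begin{align}
\sum_{n=0}^\infty \frac{\E_0[|u \ell^n| L^t]}{n!} \, t^n = \E_0\big[ |u| \, (L e^{|\ell|})^t \big] \leq M^{2t} \, \E_0[|u|] < \infty . \label{eq: bound}
\end{align}
For $|s-t| \leq t$, Fubini's theorem therefore lets us integrate $u L^s = \sum_n u \ell^n L^t (s-t)^n / n!$ term by term.
The convergence is uniform because the terms of \eqref{eq: bound} dominate those of \eqref{eq: series}.
\end{proof}

\subsection{Proof of \Cref{thm: main}}
\label{app: proof main}

\begin{proof}[Proof of \Cref{thm: main}]
We have $g = h_f / h_1$ with $h_1 > 0$, so it suffices to prove each conclusion for $h_u$, where $u \in \{f, 1\}$.

(i) Take $t = 1$ in \eqref{eq: series}.
For $i < k$, the termwise derivative of the series for $h_{u\ell^i}$ is the series for $h_{u\ell^{i+1}}$, and both converge uniformly on $[0,2]$.
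Hence
\begin{align}
h_u^{(i)} = h_{u\ell^i} \quad \text{on } [0,2], \qquad i = 0, \dots, k , \label{eq: derivative}
\end{align}
and these functions are continuous, being uniform limits of polynomials.

(ii) Again with $t = 1$, \eqref{eq: series} represents $h_u$ by a power series on $(0,2)$.

(iii) Take the given $t$ in \eqref{eq: series}.
The coefficients $Z_t \, \E_t[u \ell^n] / n!$ are absolutely summable: for $u = f$ this is \eqref{eq: f cond}, and for $u = 1$ it follows from \eqref{eq: exp cond}, since $\sum_n |\E_t[\ell^n]| / n! \leq \E_t[e^{|\ell|}]$.
The sum of the series is therefore analytic on $(t-1, t+1)$, which contains $0$ because $t < 1$.
It equals $h_u$ on $[0,2t]$, which has positive length because $t > 0$.
So $h_u$ is analytic at $0$, and (ii) covers the rest of $[0,1]$.
\end{proof}

\subsection{Proof of \Cref{cor: sufficient}}
\label{app: proof corollary}

Since $1 \leq L e^{|\ell|} \leq M^2$, we may replace $L^{-1}$ by $e^{|\ell|}$ in the integrability conditions above.
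In particular, for measurable $u$, $t \in [0,1]$ and $r \in \mathbb{R}$,
\begin{align}
\E_t\big[ |u| e^{r|\ell|} \big] < \infty \quad \Longleftrightarrow \quad \E_0\big[ |u| e^{(r-t)|\ell|} \big] < \infty . \label{eq: shift}
\end{align}

\begin{proof}[Proof of \Cref{cor: sufficient}]
Put $u := \max\{1,|f|\}$.
The informative prior condition gives $\E_0[e^{\alpha|\ell|}] < \infty$, and the growth condition gives $u \leq C e^{\alpha|\ell|/2}$ for some constant $C$.
Hence \eqref{eq: moment} holds with $\delta = \alpha/2$.

Now assume \eqref{eq: moment}, that is, $\E_0[u e^{\delta|\ell|}] < \infty$, where we may take $\delta \leq 1$.
All the moments in \Cref{thm: main}(i) are then finite.
With $t = 1 - \delta/2$ and $\epsilon = \delta/2$, \eqref{eq: shift} gives $\E_t[u e^{(1+\epsilon)|\ell|}] < \infty$.
This expectation bounds the left sides of both \eqref{eq: f cond} and \eqref{eq: exp cond}, so \Cref{thm: main}(iii) applies.
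\end{proof}

\subsection{Proof of \Cref{prop: endpoints}}
\label{app: endpoints}

The proof of part (a) also verifies the claims made in \Cref{ex: gauss}.

\begin{proof}[Proof of \Cref{prop: endpoints}(a)]
Here $\ell(x) = -x^2$, $p_t(x) \propto e^{-(2+t)x^2}$ and $Z_t = (1 + t/2)^{-1/2}$.
Thus \eqref{eq: exp cond} holds with $\epsilon = 1/2$ at every $t \in [0,1]$.
All the moments $\E_0[|\ell^n|]$ are finite, and so are all the $\E_0[|f\ell^n|]$, since $|f(x)| p_0(x) \leq |x| e^{-\sqrt{|x|}}$.
At $t = 1$, condition \eqref{eq: f cond} holds for every integrable $f$, by \eqref{eq: bound}.
At $t = 0$ it holds by the calculation of Stieltjes: substituting $|x| = y^2$ and using $(1 - \mathrm{i})^4 = -4$,
\begin{align*}
\E_0[f \ell^n] = 4 (-1)^n \int_0^\infty y^{4n+3} e^{-y} \sin y \; \mathrm{d}y = 4 (-1)^n \, \mathrm{Im} \, \frac{(4n+3)!}{(1 - \mathrm{i})^{4n+4}} = 0 .
\end{align*}
By \eqref{eq: derivative}, the Taylor series of $h_f$ at $0$ is zero, and hence so is that of $g(s) = (1 + s/2)^{1/2} h_f(s)$.

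If $g$ were analytic at $0$, it would vanish on some interval $[0,\eta)$ with $\eta > 0$.
So would $h_f$, which is analytic on $(0,\infty)$ by \Cref{lem: series}, and the identity theorem would give $h_f(s) = 0$ for all $s > 0$.
However, the substitution $|x| = s^{-1/2} v^2$ gives
\begin{align*}
s^{5/4} h_f(s) = 4 \int_0^\infty v^3 e^{-v^4 - s^{-1/4} v} \, s^{1/4} \sin(s^{-1/4} v) \; \mathrm{d}v \; \longrightarrow \; 4 \int_0^\infty v^4 e^{-v^4} \; \mathrm{d}v > 0
\end{align*}
as $s \to \infty$, the integrand being dominated by $v^4 e^{-v^4}$.
This is a contradiction.
\end{proof}

The converse in part (b) is the only place where we use holomorphic functions.

\begin{proof}[Proof of \Cref{prop: endpoints}(b)]
By \eqref{eq: shift}, the hypothesis gives $\E_0[e^{\epsilon|\ell|}] < \infty$.
By \eqref{eq: shift} again, \eqref{eq: exp cond} holds with $\epsilon/2$ in place of $\epsilon$ at every $t \in (0,1)$ with $t \geq 1 - \epsilon/2$.
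It remains to establish \eqref{eq: f cond} for all $t < 1$ close enough to $1$.

The proof of \Cref{thm: main}(iii) with $u = 1$ shows that $h_1$ is analytic at $0$.
Hence $h_f = g h_1$ is analytic at $0$, and its power series there converges on an open complex disc $D$ centred at $0$.
\Cref{lem: series} and its proof hold unchanged for complex $s$, and the discs $|s - t| < t$, for $t > 0$, cover the half-plane $H := \{\mathrm{Re}\, s > 0\}$.
So $h_f$ is holomorphic on $H$.
By the identity theorem it agrees on $D \cap H$ with its series at $0$, and it therefore extends holomorphically to $D \cup H$.

The open set $D \cup H$ contains the compact disc $|s - 1| \leq 1$, so it also contains the disc $|s - t| \leq 1$ for all $t < 1$ close enough to $1$.
For such $t$, the Taylor series of $h_f$ at $t$ has radius of convergence greater than $1$.
By \eqref{eq: series} its coefficients are $Z_t \, \E_t[f\ell^n] / n!$, and \eqref{eq: f cond} follows.
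\end{proof}

\end{document}
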